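# Sharp Limits on Estimating Single-Target Control Energy from Distance and Path Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy needed to steer one target node from one driver node has been estimated from their distance $\ell$ and the redundancy of the shortest paths between them. We determine how far such estimates can be improved in stable, undirected, unweighted networks with uniform self-regulation $p\ge3$. Our first result is an upper bound for every network with $b\ge2$ shortest paths, which decays as $b^{-\gamma}$ with an explicit $\gamma>2$. As $\ell\to\infty$ with $\log b=o(\ell/\log\ell)$, a pair of subdivided binary trees attains it, constant included. In the same range, our second result finds, up to an additive constant, how long the inspected walks must be to guarantee a constant-factor estimate. It applies to networks of spectral radius at most $\rho$, where $3\le\rho<p$ and $\rho/2$ is the spectral radius of a graph. Finally, for $2\le\rho<p$, the Chebyshev lower bound on the growth rate of the energy is attained in the limit if and only if $\rho/2$ lies in the closure of the set of spectral radii of graphs.

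## 1 Introduction

The minimum energy needed to control a network has been related to the number of driver nodes [1], [2], to the number of target nodes [3], and to the lengths of the paths between them [4]. Drivers are the nodes that receive inputs, and targets are the nodes whose final states are prescribed.

Klickstein and Sorrentino [5], continuing [6], studied one driver and one target in an undirected, unweighted network. They used the infinite path graph to obtain an approximate upper bound on the energy. On numerical evidence they proposed a tighter bound, the energy of a *balloon graph* with $b$ disjoint shortest paths. A wide spread remained below it, which they attributed to longer paths. Later they solved the directed balloon graph exactly, found an energy proportional to $b^{-2}$, and based a driver selection method on it [7].

In the other direction, Chebyshev approximation shows that entries of inverses, transition kernels and Lyapunov solutions decay with distance [8]–[10], which bounds the energy from below. The largest number of shortest paths under a degree constraint is studied in [11], [12]. To our knowledge, earlier work does not determine the best bound that redundancy can give, which longer paths matter, or when unweighted graphs attain the Chebyshev rate.

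Here we address these three questions in the model of [5], with self-regulation $p\ge3$. Section 3 shows that, at large distance, $b$ shortest paths guarantee an energy reduction of order exactly $b^{\gamma}$, where

$$\gamma=2+4\log_2\frac{1-z^2}{1-2z^2},\qquad z=\frac{p-\sqrt{p^2-4}}2. \tag{1}$$

It also identifies the asymptotic worst case, which for fixed $b\ge3$ is not the balloon graph. Section 4 bounds the effect of longer paths, sharply when the bound $\rho\ge3$ on the spectral radius is twice the spectral radius of a graph. For $p=7$, $\rho=6$ and fixed $b$, walks about $3.38$ times as long as the shortest path must be inspected. Section 5 characterizes the values of $\rho\in[2,p)$ at which the Chebyshev rate is attained.

Counting walks in a universal cover (see, e.g., [13]) and Kraft's inequality [14] are standard tools. The idea of following a random path from both of its ends appears in [11], [15].

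## 2 Background

### 2.1 Control Energy and Redundancy

Let $\mathcal G$ be a finite simple graph with 0–1 adjacency matrix $M$ and spectral radius $\rho(\mathcal G)$. The driver $s$ and the target $t$ are at finite distance $\ell\ge1$, and

$$\dot{\mathbf x}=(M-pI)\mathbf x+\mathbf e_su .$$

The least energy $\int u^2$ that displaces the target by one unit at time $\tau_f$ is $1/W_{tt}(\tau_f)$, where

$$W_{tt}(\tau_f)=\int_0^{\tau_f}e^{-2p\tau}\,(e^{M\tau})_{st}^2\,d\tau .$$

The network is *stable* if $\rho(\mathcal G)<p$, and then we put $E=1/W_{tt}(\infty)$. We fix $p\ge3$ throughout. The normalization $p=\rho(\mathcal G)+1$ of [5] gives $p\ge3$ whenever $\mathcal G$ has a cycle.

Let $\mathcal V_{st}$ be the set of nodes on shortest paths from $s$ to $t$. The *branch connectivity* of [5] is $B=(|\mathcal V_{st}|-1)/\ell$. Each shortest path has $\ell$ nodes other than $s$, so there are at least $\lceil B\rceil$ shortest paths.

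The letters $c,C$ denote positive constants, and $\asymp$ denotes equality up to such constants. They depend only on $p$ and, from Section 4 on, on the parameters $\rho$, $\mathcal H$ and $d$ introduced there.

### 2.2 Walk Series

The walks from $s$ to $t$ are counted by

$$R(x)=\big((xI-M)^{-1}\big)_{st}=\sum_k(M^k)_{st}\,x^{-k-1}.$$

For series in $1/x$, write $f\succeq g$ if every coefficient of $f-g$ is nonnegative. If $f=\sum_kf_kx^{-k-1}\succeq0$ converges at some positive $x<p$, put

$$h_f(\tau)=e^{-p\tau}\sum_k\frac{f_k\tau^k}{k!},\qquad \|f\|^2=\int_0^\infty h_f^2\,d\tau=\frac1{2\pi}\int_{-\infty}^\infty|f(p+i\omega)|^2d\omega .$$

Then $E=\|R\|^{-2}$, and $f\succeq g$ implies $h_f\ge h_g$.

Two estimates reduce $\|f\|$ to $f(p)$. If $f_k=0$ for $k<\ell$, then term by term

$$|f(p+i\omega)|\le f(p)\,(1+\omega^2/p^2)^{-(\ell+1)/2},\qquad\text{so}\qquad \|f\|^2\le \frac{Cf(p)^2}{\sqrt\ell}. \tag{2}$$

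For $f\neq0$, the probability density $h_f/f(p)$ has variance $\nu=(\ln f)''(p)$. By Chebyshev's inequality it puts mass at least $3/4$ on an interval of length $4\sqrt\nu$. Cauchy–Schwarz then gives

$$\|f\|^2\ge \frac{f(p)^2}{8\sqrt{(\ln f)''(p)}}. \tag{3}$$

The closed walks at the end of a ray (a one-sided infinite path) have series $z=(x-\sqrt{x^2-4})/2\succeq0$. On the two-sided infinite path, the walks between nodes at distance $\ell$ have series

$$g_\ell=\frac{z^{\ell+1}}{1-z^2},\qquad h_{g_\ell}(\tau)=e^{-p\tau}I_\ell(2\tau),$$

where $I_\ell$ is the modified Bessel function. On a path with $a$ nodes, the end-to-end walks and the closed walks at one end have series

$$F_a=\frac{z^a(1-z^2)}{1-z^{2a+2}}=\prod_{j=1}^a\Big(x-2\cos\frac{j\pi}{a+1}\Big)^{-1},\qquad Y_a=\frac{z(1-z^{2a})}{1-z^{2a+2}}, \tag{4}$$

with $F_0=1$ and $Y_0=0$.

Put $\kappa_0=\operatorname{arccosh}(p/2)$, so that $z(p)=e^{-\kappa_0}$. Let $E_\infty(\ell)=\|g_\ell\|^{-2}$ be the infinite path energy of [5]. By (2) and (3),

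$$E_\infty(\ell)\asymp\|F_{\ell+1}\|^{-2}\asymp\sqrt\ell\,e^{2\kappa_0\ell}. \tag{5}$$

## 3 Redundant Shortest Paths

### 3.1 An Upper Bound for Every Network

Distinct shortest paths must separate and rejoin, and every branch point creates extra walks. We show that each branching contributes at least the factor

$$T=\frac1{1-zg_0}=\frac{1-z^2}{1-2z^2}\succeq1 ,$$

and then count the branchings that cannot be avoided.

Suppose there are at least $b\ge2$ shortest paths. Deleting edges only removes walks, so we replace $\mathcal G$ by the union of its shortest paths. For a shortest path $P$, let $k(P)=\sum_{v\in P}(\deg v-2)$. We first prove

$$R\succeq g_\ell\sum_PT^{k(P)}. \tag{6}$$

Let the longest initial segment common to all shortest paths have length $a\ge0$ and end at $s'$. Let the longest common final segment have length $a'\ge0$ and begin at $t'$. Call these segments the stems. Removing them, but keeping $s'$ and $t'$, leaves a core of minimum degree at least two.

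Erasing immediate reversals reduces each walk to a unique non-backtracking walk. The walks that reduce to $P$ correspond bijectively to the walks between the ends of a lift of $P$ in the universal covering tree. It therefore suffices to bound their series below by $g_\ell T^{k(P)}$.

An edge that meets $P$ without belonging to it lies in the core, so it begins an infinite non-backtracking walk. Hence the covering tree contains the lift of $P$ with a separate ray for each edge leaving it. Let $Q$ be the part of the lift from $s'$ to $t'$. One ray at $s'$ and one at $t'$ complete $Q$ to a two-sided infinite path. Attached to this path are the two stems and some number $k_v\ge0$ of further rays at each $v\in Q$, with $\sum_vk_v=k(P)$.

Put $V_v=k_vz+Y_a\delta_{vs'}+Y_{a'}\delta_{vt'}$. Classifying walks by their excursions from the infinite path, the series from $s'$ to $t'$ in this subtree is

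$$\sum_{n\ge0}\ \sum_{v_1,\dots,v_n\in Q}g_{\operatorname{dist}(s',v_1)}V_{v_1}\,g_{\operatorname{dist}(v_1,v_2)}\cdots V_{v_n}\,g_{\operatorname{dist}(v_n,t')} .$$

Keep only the sequences that are weakly increasing along $Q$. Since $g_ig_j=g_0g_{i+j}$, they contribute

$$g_{\ell-a-a'}\prod_{v\in Q}\frac1{1-g_0V_v}\ \succeq\ \frac{g_{\ell-a-a'}\,T^{k(P)}}{(1-g_0Y_a)(1-g_0Y_{a'})}.$$

Here we used $(1-f-g)^{-1}\succeq(1-f)^{-1}(1-g)^{-1}$, valid for $f,g\succeq0$ without constant term.

To pass to walks from $s$ to $t$, cut at the first visit to $s'$ and the last visit to $t'$. This multiplies the series by $F_aF_{a'}$. By (4),

$$\frac{F_a}{1-g_0Y_a}=\frac{z^a(1-z^2)^2}{1-2z^2+z^{2a+4}}=z^a\left(1-\frac{z^4(1-z^{2a})}{(1-z^2)^2}\right)^{-1}\succeq z^a .$$

The same holds for $a'$, and (6) follows.

Next we bound the exponents in (6). Orient the edges away from $s$, and let $d_v^+$ and $d_v^-$ be the out-degree and in-degree of $v$. Then $k(P)=k^+(P)+k^-(P)-2$, where

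$$k^+(P)=\sum_{v\in P\setminus\{t\}}(d_v^+-1),\qquad k^-(P)=\sum_{v\in P\setminus\{s\}}(d_v^--1).$$

A walk from $s$ that chooses outgoing edges uniformly follows $P$ with probability $\prod 1/d_v^+\ge2^{-k^+(P)}$. This, and the same argument from $t$, gives the Kraft inequalities $\sum_P2^{-k^\pm(P)}\le1$.

Let $J=\lceil\log_2b\rceil$ and select any $b$ shortest paths. Since $2^n\ge1+n$ for every integer $n$, summing over the selected paths gives

$$2^J\ge\sum_P2^{J-k^\pm(P)}\ge b(J+1)-\sum_Pk^\pm(P).$$

The mean of $k(P)$ over these paths is therefore at least

$$\eta_b=2J-2^{J+1}/b .$$

Write $\eta_b=n+\theta$ with $n$ an integer and $0\le\theta<1$, and define

$$\Phi_b=b\big[(1-\theta)T^n+\theta T^{n+1}\big]=\sum_{i\ge0}\beta_iz^{2i}. \tag{7}$$

For example, $\Phi_2=2$, $\Phi_3=2T+T^2$ and $\Phi_4=4T^2$. Each coefficient of $T^k$ is nondecreasing and convex in $k$, because $T^k(T-1)\succeq0$ and $T^k(T-1)^2\succeq0$. Jensen's inequality, applied to the piecewise linear interpolation of each coefficient, gives $\sum_PT^{k(P)}\succeq\Phi_b$. We have proved the following.

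**Theorem 1.** *Suppose $s$ and $t$ are at distance $\ell$ and are joined by at least $b\ge2$ shortest paths, as they are whenever $B>b-1$. Then $R\succeq g_\ell\Phi_b$. Hence, for every final time,*

$$W_{tt}(\tau_f)\ge\int_0^{\tau_f}e^{-2p\tau}\Big(\sum_i\beta_iI_{\ell+2i}(2\tau)\Big)^2d\tau .$$

*If the network is stable, then $E\le E^*(\ell,b):=\|g_\ell\Phi_b\|^{-2}$.*

To find the size of this bound, note that $\eta_b=2\log_2b+O(1)$, so $\Phi_b(p)\asymp b^{\gamma/2}$ with $\gamma$ as in (1). A stable network has $b\le(M^\ell)_{st}\le p^\ell$. In that range $(\ln (g_\ell\Phi_b))''(p)\le C(\ell+J)=O(\ell)$, and (2), (3) give

$$E^*(\ell,b)\asymp\sqrt\ell\,\big(g_\ell(p)\Phi_b(p)\big)^{-2}\asymp E_\infty(\ell)\,b^{-\gamma}. \tag{8}$$

The exponent $\gamma$ is about $3.08$, $2.46$ and $2.13$ for $p=3$, $4$ and $7$.

For fixed $b$ we can also find the constant. The ratio $E_\infty/E^*$ is the mean of the bounded continuous function $|\Phi_b(p+i\omega)|^2$ under the density proportional to $|g_\ell(p+i\omega)|^2$. By (2) and (5), that density is at most $C\sqrt\ell\,(1+\omega^2/p^2)^{-\ell-1}$, so it concentrates at $\omega=0$. Thus

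$$\lim_{\ell\to\infty}E^*(\ell,b)/E_\infty(\ell)=\Phi_b(p)^{-2}. \tag{9}$$

### 3.2 The Tree Balloon Graph

The derivation suggests that the worst network has binary branch points that are far apart and evenly shared among the paths.

Take a full binary tree with $b$ leaves, of which $2^J-b$ have depth $J-1$ and the rest have depth $J$. Take two copies, rooted at $s$ and $t$. Identify their leaves in pairs, matching shallow leaves with deep ones as far as possible.

Given integers $m\ge1$ and $\ell\ge2Jm$, subdivide the edges so that each internal tree node of depth $i$ is at distance $im$ from its root, and each of the $b$ direct routes between the roots has length $\ell$. We call the result the *tree balloon graph*.

This graph is connected, has degrees at most three and is not 3-regular, so it is stable. Its shortest paths are exactly the $b$ routes. At least $\ell-2Jm$ of the distances from $s$ are taken by $b$ nodes each, so $b(1-2Jm/\ell)\le B\le b$.

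A route through leaves of depths $i$ and $i'$ has $k(P)=i+i'-2$. These numbers have mean $\eta_b$, and by the choice of matching they take at most two consecutive values. Hence $\sum_PT^{k(P)}=\Phi_b$.

We now bound $R(p)$ from above, evaluating all series at $x=p$. Put $q=z^{2m}$. Mark the nodes at distances $0,m,\dots,(J-1)m$ from either root. They form $2J$ levels, and consecutive levels are joined by unbranched links of length at least $m$.

Eliminating the interior of a link of length $\lambda$ from $pI-M$ has two effects. It couples the ends of the link with weight

$$F_{\lambda-1}\le \frac{z^\lambda}{g_0(1-q)},$$

and it lowers each of their diagonal entries by $Y_{\lambda-1}\le z$. So $R(p)$ is a sum over walks along links. In this sum, a visit to a marked node weighs at most $(p-2z)^{-1}=g_0$ if its degree is two, and at most $(p-3z)^{-1}=g_0T$ if its degree is three.

The walks with no backward step are the $b$ routes. A walk with $n\ge1$ backward steps has $2J-1+2n$ steps and total length at least $\ell+2nm$. Once its sequence of levels is fixed, each step has at most two choices. The forward steps between levels of the second tree, of which there are at least $J-1$, have only one. There are thus at most $\binom{2J+2n}{n}2^{J+2n}$ such walks, and

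$$R(p)\le\frac{g_\ell}{(1-q)^{2J}}\left[\Phi_b+(2T^2)^J\sum_{n\ge1}\binom{2J+2n}{n}\Big(\frac{4T^2q}{(1-q)^2}\Big)^n\right].$$

We have $\binom{2J+2n}n\le(4eJ)^n$. Also $(2T^2)^J\le2T^4\Phi_b$, because $2^J<2b$ and $\eta_b>2J-4$. Therefore, if $Jq$ is at most a small constant,

$$R(p)\le(1+CJq)\,g_\ell(p)\Phi_b(p). \tag{10}$$

By Theorem 1 the series $R-g_\ell\Phi_b$ has nonnegative coefficients, so (2) applies to it. With (8) and (10), this gives $\|R-g_\ell\Phi_b\|\le CJq\,\|g_\ell\Phi_b\|$.

If $\log b=o(\ell/\log\ell)$, the choice $m=\lceil\ln\ell\rceil$ makes both $Jm/\ell$ and $Jq$ tend to zero, since $2\kappa_0>1$. Together with (9), this proves that Theorem 1 is sharp.

**Theorem 2.** *There are $c,C>0$, depending only on $p$, such that a tree balloon graph with $Je^{-2\kappa_0m}\le c$ satisfies*

$$(1-CJe^{-2\kappa_0m})\,E^*(\ell,b)\le E\le E^*(\ell,b).$$

*If $\ell\to\infty$, $b\ge2$ and $\log b=o(\ell/\log\ell)$, there are therefore stable networks with exactly $b$ shortest paths, $B\sim b$ and $E\sim E^*(\ell,b)$. For fixed $b\ge2$,*

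$$\lim_{\ell\to\infty}\ \sup\frac{E}{E_\infty(\ell)}=\Phi_b(p)^{-2},$$

*where the supremum is over stable networks with distance $\ell$ and $b-1<B\le b$.*

We can now compare with the balloon graph. It contains $b$ disjoint shortest paths, so (6) gives $R\succeq bT^{2b-4}g_\ell$. For $b\ge3$ we have $\eta_b<2b-4$. By the argument for (9), the worst-case energy exceeds that of a stable balloon graph by a factor of at least $(bT^{2b-4}/\Phi_b)^2-o(1)$, evaluated at $p$. So for fixed $b\ge3$ and large $\ell$, the balloon energy is not an upper bound.

## 4 Longer Paths

We next ask how far below $E^*$ the energy can lie, and which paths are responsible. Fix $2\le\rho<p$, consider networks with $\rho(\mathcal G)\le\rho$, and put

$$\kappa=\operatorname{arccosh}(p/\rho),\qquad L^*=\frac{\kappa_0\ell-\frac\gamma2\ln b}{\kappa}.$$

To include $b=1$, let the tree balloon graph in that case be the path of length $\ell$, and let $E^*(\ell,1)$ be its energy. Then $E\le E^*(\ell,b)\asymp\sqrt\ell\,e^{2\kappa L^*}$ whenever there are at least $b\ge1$ shortest paths.

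For an integer $L\ge\ell$, let $\mathcal G_L$ be the union of all walks from $s$ to $t$ of length at most $L$. Let $R_L$ and $E_L$ be its walk series and energy. Every measure of the redundancy of shortest paths is a function of $\mathcal G_\ell$.

We begin with the classical argument of [8]. For $\lambda=\rho\cos\vartheta$,

$$\frac1{p-\lambda}=\frac{1+2\sum_{k\ge1}e^{-\kappa k}\cos k\vartheta}{\sqrt{p^2-\rho^2}} .$$

Truncating at $k=L$ gives a polynomial in $\lambda$ of degree $L$, with error at most $Ce^{-\kappa L}$ on $[-\rho,\rho]$. Its $(s,t)$ entry is the same for $\mathcal G$ and $\mathcal G_L$, so $R(p)-R_L(p)\le Ce^{-\kappa L}$. Truncating at degree $\ell-1$ gives $R(p)\le Ce^{-\kappa\ell}$. By (2),

$$E\ge c\sqrt\ell\,e^{2\kappa\ell},\qquad \|R-R_L\|\le CL^{-1/4}e^{-\kappa L}. \tag{11}$$

Since $\mathcal G_L$ contains all shortest paths, $\|R_L\|\ge c\,\ell^{-1/4}e^{-\kappa L^*}$. Hence

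$$1\le\sqrt{E_L/E}\le1+Ce^{\kappa(L^*-L)}. \tag{12}$$

To show that (12) is sharp, we add a *bypass* to a tree balloon graph $\mathcal X$. Assume that $w=\rho/2$ is the spectral radius of a connected graph $\mathcal H$, and that either $\rho\ge3$ or $\mathcal X$ is a path. Let $\xi$ be the positive unit eigenvector of $\mathcal H$, and fix a node $u_0$ of $\mathcal H$.

Let $N\in\{L+1,L+2\}$ be even. Add nodes $(i,u)$ for $1\le i\le N-1$ and $u\in\mathcal H$. Join $(i,u)$ to $(i+1,u')$ whenever $u$ and $u'$ are adjacent in $\mathcal H$. Finally, join $s$ to $(1,u_0)$ and $t$ to $(N-1,u_0)$. Crossing the bypass takes at least $N>\ell$ steps, so the resulting graph has $\mathcal G_\ell=\mathcal X$.

Let $y$ be the positive vector equal to $\xi_u$ at $(i,u)$ and to $\xi_{u_0}$ on $\mathcal X$. Since $w\ge1$ and the nodes of $\mathcal X$ have degree at most $\rho$ in $\mathcal G$, we have $My\le\rho y$. Therefore $\rho(\mathcal G)\le\rho$.

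A walk in the bypass from $(1,u_0)$ to $(N-1,u_0)$ is a pair of walks of the same even length $k$. One crosses a path with $N-1$ nodes, and the other is closed at $u_0$ in $\mathcal H$. For even $k$ there are at least $\xi_{u_0}^2w^k$ of the latter, by the spectral theorem. Thus

$$R\succeq \xi_{u_0}^2\,w^{-1}x^{-2}F_{N-1}(x/w).$$

By (4) and $z(p/w)=e^{-\kappa}$, the right side is at least $ce^{-\kappa N}$ at $x=p$, and its logarithm has second derivative $O(N)$ there. By (3),

$$E\le C\sqrt L\,e^{2\kappa L}. \tag{13}$$

It remains to show that $\mathcal G_L$ does not reveal this saving. Call a walk $\pi$ from $s$ to $t$ *direct* if it meets $s$ and $t$ only at its ends, and let $|\pi|$ be its length. Any walk from $s$ to $t$ consists of a closed walk at $s$, a direct walk, and a closed walk at $t$. So in any network of spectral radius at most $\rho$,

$$R(p)\le\Big(\frac p{p-\rho}\Big)^2\sum_{\pi\text{ direct}}p^{-|\pi|-1}. \tag{14}$$

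Layer $N/2$ of the bypass is at distance at least $N/2$ from both $s$ and $t$, so it is absent from $\mathcal G_L$. All direct walks of $\mathcal G_L$ therefore lie in $\mathcal X$.

If $\mathcal X$ is a path or satisfies (10), then (14) gives $R_L(p)\le Ce^{-\kappa L^*}$, and (2) gives $E_L\ge c\sqrt\ell\,e^{2\kappa L^*}$. For $\ell\le L\le L^*$ we have $L\asymp\ell$, so (12) supplies the lower bound matching (13).

**Theorem 3.** *Let $2\le\rho<p$. Every network with $\rho(\mathcal G)\le\rho$, distance $\ell$ and at least $b\ge1$ shortest paths satisfies (12) for all $L\ge\ell$.*

*Suppose also that $\rho\ge3$ and that $\rho/2$ is the spectral radius of a finite graph. Let $\mathcal X$ be the path of length $\ell$, or a tree balloon graph as in Theorem 2. For every integer $L$ with $\ell\le L\le L^*$, there is a network with $\rho(\mathcal G)\le\rho$, $\mathcal G_\ell=\mathcal X$ and*

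$$E\asymp\sqrt\ell\,e^{2\kappa L},\qquad E_L\asymp\sqrt\ell\,e^{2\kappa L^*}.$$

An estimate that uses only walks of length at most $L$ cannot distinguish this network from its subgraph $\mathcal G_L$. It must err on one of the two by a factor of at least $ce^{\kappa(L^*-L)}$. Conversely, by (12), walks of length up to $L^*+O(1)$ suffice for any fixed relative accuracy.

As $L$ varies, the construction also attains every energy between the lower bound (11) and the upper bound $E^*$, up to a constant factor, without changing the shortest paths.

For example, take $p=7$, $\rho=6$ and $\mathcal H=K_4$, which gives the unit stability margin used in [5]. For fixed $b$ we get $L^*\approx3.38\,\ell$. Two networks with identical shortest paths can then differ in energy by a factor of order $e^{2(\kappa_0-\kappa)\ell}$, where $e^{2(\kappa_0-\kappa)}\approx15$.

## 5 The Slowest Growth with Distance

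### 5.1 Networks with Bounded Spectral Radius

The bypass required $\rho/2$ to be a spectral radius. We now prove that, up to taking limits, this is necessary.

Let $\mathcal S$ be the closure of the set of spectral radii of finite graphs. Say that *the Chebyshev rate is attained at $\rho$* if some sequence of networks satisfies

$$\limsup\rho(\mathcal G)\le\rho,\qquad \ell\to\infty,\qquad \frac{\ln E}{2\ell}\to\kappa. \tag{15}$$

By (11), no smaller limit is possible.

Suppose first that $\rho/2\in\mathcal S$. Choose connected graphs $\mathcal H$ whose spectral radii tend to $\rho/2$, and attach the corresponding bypasses to paths, with $L=\ell$. If $\ell$ grows fast enough to absorb the constants in (13), then (15) holds.

Conversely, suppose (15) holds. We will extract graphs whose spectral radii approach $w=\rho/2$. We may assume each network is connected. Put $\bar\rho=\max(\rho,\rho(\mathcal G))\to\rho$ and $\bar\kappa=\operatorname{arccosh}(p/\bar\rho)\to\kappa$. The matrix $K=(pI-M)^{-1}$ has positive, uniformly bounded entries. Define

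$$\psi_v=\sqrt{K_{sv}K_{tv}/K_{st}},\qquad \phi_v=\tfrac12\ln(K_{tv}/K_{sv}).$$

For adjacent nodes $u\sim v$, put

$$\Delta_{vu}=\phi_u-\phi_v,\qquad \epsilon_{vu}=\operatorname{dist}(s,u)-\operatorname{dist}(s,v)\in\{-1,0,1\}.$$

The equation $MK=pK-I$ shows that entries of a column of $K$ at adjacent nodes differ by a factor of at most $p$, so $|\Delta_{vu}|\le\ln p$. It also gives

$$\sum_{u\sim v}\psi_v\psi_ue^{\Delta_{vu}}=p\psi_v^2-\delta_{vt},\qquad \sum_{u\sim v}\psi_v\psi_ue^{-\Delta_{vu}}=p\psi_v^2-\delta_{vs}. \tag{16}$$

Write $\langle f\rangle=\sum_v\sum_{u\sim v}\psi_v\psi_uf_{vu}$, and let $|\psi|$ be the Euclidean norm. Adding the two equations in (16) gives

$$M\psi\le p\psi,\qquad \langle\cosh\Delta\rangle=p|\psi|^2-1 .$$

Subtracting them and summing by parts gives, for any function $\zeta$ on the nodes,

$$\big\langle(\zeta_u-\zeta_v)\sinh\Delta_{vu}\big\rangle=\zeta_t-\zeta_s .$$

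Taking $\zeta=\operatorname{dist}(s,\cdot)$ and $\zeta=\phi$, we obtain

$$\langle\epsilon\sinh\Delta\rangle=\ell,\qquad \langle\Delta\sinh\Delta\rangle=\ln\frac{\sqrt{K_{ss}K_{tt}}}{K_{st}}\le\kappa\ell+o(\ell).$$

The last inequality uses (15) and $K_{st}=R(p)\ge cE^{-1/2}$, which follows from (2). The first identity also shows that $\ell\le p|\psi|^2$.

On each ordered edge, define the defect

$$D=\cosh\bar\kappa-\cosh\Delta-(\epsilon\bar\kappa-\Delta)\sinh\Delta .$$

Since $\cosh''\ge1$,

$$D\ge\tfrac12(\Delta-\epsilon\bar\kappa)^2+(\cosh\bar\kappa-1)(1-|\epsilon|). \tag{17}$$

On the other hand, $\langle\cosh\bar\kappa\rangle\le\bar\rho|\psi|^2\cosh\bar\kappa=p|\psi|^2$. The identities above therefore give

$$0\le\langle D\rangle\le1-\bar\kappa\ell+\kappa\ell+o(\ell)=o(|\psi|^2). \tag{18}$$

We use this to show that $\psi$ is almost balanced between forward and backward neighbors. Put

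$$\alpha_v^\pm=\frac1{\psi_v}\sum_{u\sim v,\ \epsilon_{vu}=\pm1}\psi_u\ \in[0,p].$$

Since $\Delta$ is bounded, (17) implies $\big(e^{\pm\Delta}-|\epsilon|e^{\pm\epsilon\bar\kappa}\big)^2\le CD$. For $v\ne s,t$, equation (16), Cauchy–Schwarz and $M\psi\le p\psi$ then give

$$\psi_v^2\big(e^{\pm\bar\kappa}\alpha_v^++e^{\mp\bar\kappa}\alpha_v^--p\big)^2\le C\sum_{u\sim v}\psi_v\psi_uD_{vu}.$$

The two expressions in parentheses vanish together exactly when $\alpha_v^+=\alpha_v^-=\bar\rho/2$. The determinant of this linear system is $2\sinh2\bar\kappa$, which is bounded away from zero. The weights $\psi_s^2=K_{ss}$ and $\psi_t^2=K_{tt}$ are bounded, while $|\psi|\to\infty$. Summing over $v$ and using (18), we get

$$\sum_v\psi_v^2\big[(\alpha_v^+-w)^2+(\alpha_v^--w)^2\big]=o(|\psi|^2). \tag{19}$$

Now split every node $v$ into two nodes $v^+$ and $v^-$. Join $v^+$ to $u^-$ whenever $u\sim v$ and $\epsilon_{vu}=1$. Let $H$ be the adjacency matrix of the split graph, and put $\chi(v^\pm)=\psi_v$. Then $(H\chi)(v^\pm)=\alpha_v^\pm\psi_v$. Hence $H$ has norm at most $p$, and (19) says that $|H\chi-w\chi|=o(|\chi|)$.

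Fix $\delta>0$, and let $U$ be the set of nodes $v^\pm$ with $\alpha_v^\pm\le w+\delta$. On $U$ the positive vector $\chi$ satisfies $H\chi\le(w+\delta)\chi$. The subgraph induced by $U$ therefore has spectral radius at most $w+\delta$.

By (19), the part of $\chi$ outside $U$ has norm $o(|\chi|)$. The Rayleigh quotient of $\chi$ restricted to $U$ is thus $w+o(1)$, so the same subgraph has spectral radius at least $w-o(1)$. Since $\delta$ is arbitrary, $w\in\mathcal S$.

**Theorem 4.** *Let $2\le\rho<p$. The Chebyshev rate is attained at $\rho$, in the sense of (15), if and only if $\rho/2\in\mathcal S$.*

Smith [16] showed that the spectral radii below $2$ are exactly the numbers $2\cos(\pi/j)$, $j\ge2$. Shearer [17] showed that every number at least $\sqrt{2+\sqrt5}$ is a limit of spectral radii. The rate is therefore attained at every $\rho\ge2\sqrt{2+\sqrt5}\approx4.116$. For $2\le\rho<4$, it is attained only at the discrete values

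$$\rho=4\cos(\pi/j),\qquad j=3,4,5,\dots$$

### 5.2 Networks with Odd Maximum Degree

The 3-regular networks tested in [5] have $\rho=3$, which falls between two of these values. Under a degree bound we can still find the exact rate, by extending the two-sided count of shortest paths in [11] to all walks.

Let all degrees be at most $d$, where $d$ is odd and $3\le d<p$. Define $\mu>0$ by

$$\cosh^2\mu=\frac{p^2-1}{d^2-1},$$

and put $S_v^\pm=\sum_{u\sim v}e^{\pm\mu\epsilon_{vu}}$. If $v$ has $n_+$, $n_-$ and $n_0$ neighbors with $\epsilon=1$, $-1$ and $0$, then

$$S_v^+S_v^-=\big((n_++n_-)\cosh\mu+n_0\big)^2-(n_+-n_-)^2\sinh^2\mu .$$

If $n_+\ne n_-$, this is at most $d^2\cosh^2\mu-\sinh^2\mu=p^2$. If $n_+=n_-$, then $n_++n_-\le d-1$, and it is at most $((d-1)\cosh\mu+1)^2\le p^2$.

Let $\mathbb P^\pm$ be the Markov chains with transition probabilities $e^{\pm\mu\epsilon_{vu}}/S_v^\pm$. A direct walk $\pi$ and its reversal $\bar\pi$ satisfy

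$$\mathbb P^+(\pi)\,\mathbb P^-(\bar\pi)\ge c\,e^{2\mu\ell}p^{-2|\pi|}.$$

Each factor on the left sums to at most one over direct walks. Cauchy–Schwarz and (14) give $R(p)\le Ce^{-\mu\ell}$, and (2) gives $E\ge c\sqrt\ell\,e^{2\mu\ell}$.

For sharpness we use the layered graph of [11]. It has $\ell+1$ layers of $(d+1)/2$ nodes. Consecutive layers are joined alternately by regular bipartite graphs of degrees $w_1=(d+1)/2$ and $w_2=(d-1)/2$. Fix $s$ in the first layer. Every node $t$ of the last layer is at distance $\ell$ from $s$.

The sum of $R$ over these targets is the end-to-end series $f$ of a path whose weights alternate between $w_1$ and $w_2$. This series is the product of the weights divided by the characteristic polynomial. The zeros of that polynomial lie in $[-d,d]$, so $(\ln f)''(p)=O(\ell)$.

At $x=p$, the two-step transfer matrix for the characteristic polynomial has determinant $w_1^2w_2^2$ and trace $p^2-w_1^2-w_2^2=2w_1w_2\cosh2\mu$. Its eigenvalues are $w_1w_2e^{\pm2\mu}$, so $f(p)\ge ce^{-\mu\ell}$. By (3) and the triangle inequality, some target has $E\le C\sqrt\ell\,e^{2\mu\ell}$.

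**Theorem 5.** *For odd $d$ with $3\le d<p$, the infimum of $E$ over networks with degrees at most $d$ and distance $\ell$ is of order $\sqrt\ell\,e^{2\mu\ell}$.*

## 6 Conclusion

For one driver and one target in the model of [5] with $p\ge3$, we have found the asymptotically best upper bound on the energy in terms of distance and branch connectivity. It is attained by the tree balloon graph and decays as $b^{-\gamma}$. Under the hypotheses of Theorem 3, no description of the shortest paths can estimate the energy within a subexponential factor when $b$ is fixed, and walks of length $L^*+O(1)$ are both necessary and sufficient for a constant-factor estimate.

We have not determined the optimal upper bound outside the range $\log b=o(\ell/\log\ell)$, nor the exact slowest growth rate under a spectral constraint alone when $\rho/2\notin\mathcal S$. Problems with several targets are also outside the scope of these results.
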